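# Benign Memorization in Flow-based Prediction Sets for Multi-dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow trained on past residuals turns a Gaussian ball into a prediction set for a multi-dimensional time series. Without a calibration set, existing coverage guarantees assume that the flow has learned the residual distribution. The global minimizer of the flow matching training loss has not: it only regenerates training residuals. We prove that its prediction sets are nevertheless asymptotically valid in fixed dimension, with no early stopping, for finite-valued guidance at guidance scale one. Coverage given the guidance converges to the target for every stationary ergodic series whose residuals have conditional densities and finite variance. If the population vector field is Lipschitz and the guidance captures the past, the coverage error given the entire past is at most $k^{-1/d}$ up to logarithms, for $k$ training residuals with the current guidance in dimension $d\ge2$. We also find a limit of the phenomenon. For $k=d^{ad}$ independent standard Gaussian residuals with $1/4<a<1/2$ and $d\to\infty$, we compute the exact limiting coverage, which falls from the target to zero as the flow is run longer.

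## 1 Introduction

Conformal prediction provides prediction sets with guaranteed coverage when data are exchangeable [2]. Time series are dependent and often have multi-dimensional outcomes, so both the size and the shape of a set should respond to the past. Xu et al. [3] used sequentially updated ellipsoids. More flexible shapes come from mapping residuals to a reference distribution, by a normalizing flow [4] or by optimal transport [5], and calibrating a radius on held-out data.

Lee, Xu and Xie [1] removed the calibration step. Their method, FCP, trains a guided flow by flow matching [6] and reports the image of a Gaussian ball of mass $1-\alpha$. Its guarantees suppose that the trained flow approximates the residual distribution accurately. This leaves open whether minimizing the training loss produces valid sets.

The literature on memorization suggests that it does not. The minimizer of the empirical loss has a closed form, and its samples are training points [7, 8, 9]. Biccari et al. [10] described its late-time dynamics through the distance to the training set, and Biroli et al. [11] located the noise level at which this collapse begins in high dimension. Sharma et al. [12] observed approximate calibration of conditional flows, but in the underfitting regime. A memorizing flow generates a law at total variation distance one from the truth, so no argument based on that distance can apply.

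Existing results on transport maps do not settle the question either. Hallin et al. [13] proved a Glivenko–Cantelli theorem for optimal transport ranks, using cyclical monotonicity, which flow maps lack. For the flow matching map, also known as the Kim–Milman map [14], Chewi et al. [15] proved near-Lipschitz stability around regular targets in $L^2$ of the Gaussian seed. That bound covers empirical measures. However, a memorizing flow sends almost every seed to a training point. A new residual is reached from seeds of vanishing probability, which an $L^2$ bound does not see.

In this work, we show that a flow can memorize its training set and still produce valid prediction sets. This is a counterpart of benign overfitting [16] for uncertainty quantification. The main tool is a deterministic trapping lemma: where the training points are well spread, a trajectory can travel little more than their spacing during the whole memorization phase, however long that phase lasts. From it we derive a Glivenko–Cantelli theorem for the inverse flow, for arbitrary densities with finite variance and without mixing conditions. For Lipschitz population fields, we bound the error of the flow map uniformly over the Gaussian ball, which gives finite-sample conditional coverage. Finally, for Gaussian residuals in growing dimension, we identify a regime in which trapping fails and compute the resulting coverage exactly.

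## 2 Problem Setup

We observe features $x_i$ and outcomes $y_i\in\mathbb R^d$. Let $\mathcal F_{i-1}$ be the information available just before $y_i$ is revealed, including $x_i$. A base predictor supplies $\hat y_i$, and an encoder supplies guidance $h_i$ in a finite set $\mathcal H$. Both are $\mathcal F_{i-1}$-measurable. The residual $\epsilon_i=y_i-\hat y_i$ is assumed to have a conditional density $f_i$ given $\mathcal F_{i-1}$.

From the first $T$ observations we construct a set $\widehat C_{T+1}$, and we compare

$$\mathbb P(y_{T+1}\in\widehat C_{T+1}\mid h_{T+1})\qquad\text{and}\qquad\mathbb P(y_{T+1}\in\widehat C_{T+1}\mid\mathcal F_T)$$

with the target $1-\alpha\in(0,1)$. Finite-valued guidance, such as a quantized window of the past, makes the minimizer of the training loss well defined. If guidance values never repeat, that loss does not determine the flow at a new value.

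We write $\gamma=\mathcal N(0,I_d)$, $B_r$ for the closed centered ball of radius $r$, and $r_\alpha$ for the radius with $\gamma(B_{r_\alpha})=1-\alpha$. Densities are identified with their measures.

## 3 Method

### 3.1 Preliminary: Flow Matching and Noise Levels

Let $Y\sim\nu$ have a finite second moment, and let $\xi\sim\gamma$ be independent of $Y$. The flow matching loss for $\nu$ is minimized by

$$u_t^\nu(x)=\mathbb E[\,Y-\xi\mid tY+(1-t)\xi=x\,],\qquad 0\le t<1 .$$

Let $\psi^\nu_t$ be the flow of this field. In terms of the noise level $\sigma=(1-t)/t$, set

$$\Psi^\nu_\sigma=\psi^\nu_t/t,\qquad p^\nu_\sigma=\nu*\mathcal N(0,\sigma^2I_d),\qquad U_\sigma=-\sigma^2\log p^\nu_\sigma .$$

Each trajectory $x_\sigma=\Psi^\nu_\sigma(z)$ solves

$$\sigma\frac{dx_\sigma}{d\sigma}=\nabla U_\sigma(x_\sigma)=x_\sigma-\mathbb E[\,Y\mid Y+\sigma\xi=x_\sigma\,],\qquad \lim_{\sigma\to\infty}\frac{x_\sigma}{\sigma}=z. \tag{1}$$

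The following properties of the inverse flow $R^\nu_s=(\Psi^\nu_s)^{-1}$ are standard [9, 17].

**Lemma 3.1** (Inverse flow). *Let $s>0$.*

1. *$R_s^\nu$ is a homeomorphism of $\mathbb R^d$ that pushes $p^\nu_s$ to $\gamma$.*
2. *$\nabla^2U_\sigma\preceq I$. If $x$ solves the ODE in (1), and $x'$ solves it with $e_\sigma$ added to the right-hand side, then $|x_\sigma-x'_\sigma|/\sigma$ increases at rate at most $|e_\sigma|/\sigma^2$. In particular, $R^\nu_s$ is $1/s$-Lipschitz.*
3. *If $\nu_n\to\nu$ in the Wasserstein distance $W_1$, then $R_s^{\nu_n}\to R_s^\nu$ pointwise.*

### 3.2 Prediction Sets from the Memorizing Flow

**Trained flow.** We take FCP with guidance scale one and minimize its training loss over all vector fields. For $h\in\mathcal H$, let $Y_1,\dots,Y_k$ be the training residuals with guidance $h$, and let $\hat\nu_h$ be their empirical measure. The minimizer at guidance $h$ is $u_t^{\hat\nu_h}$. We write $\hat u_t,\widehat\Psi_s,\widehat R_s,\hat p_s$ for the associated objects.

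**Prediction set.** The minimizer is singular at $t=1$, so we stop at $t=1/(1+s)$ and define

$$\widehat C_s(h)=\widehat\Psi_s(B_{r_\alpha})=\{y:|\widehat R_s(y)|\le r_\alpha\},\qquad \widehat C_{T+1}=\hat y_{T+1}+\widehat C_s(h_{T+1}). \tag{2}$$

If $h$ has not occurred, we set $\widehat C_s(h)=\mathbb R^d$. Our fixed-dimensional results hold uniformly as $s\downarrow0$, so $s$ plays no regularizing role. They include the memorization regime $s\ll k^{-1/d}$, in which $\hat p_s$ consists of narrow spikes at the training residuals.

## 4 Theory

We present the trapping lemma, then asymptotic and finite-sample coverage, and then the high-dimensional limit. Proofs are in Appendix A.

### 4.1 Trapping

Lemma 3.1 allows an error to be amplified by $1/s$. The next bound does not depend on $s$, and it needs no assumption of general position.

**Lemma 4.1** (Trapping). *Let $Y_1,\dots,Y_k\in\mathbb R^d$ be arbitrary, $A\ge1$, and $k\rho^d\ge2$. Consider a trajectory of their empirical flow on any interval of noise levels contained in $(0,\rho]$. Suppose that each of its points $x$ satisfies $\hat p_\rho(x)\ge1/A$ and $\hat p_{2\rho}(x)\le A$. Then its diameter is at most*

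$$C(d,A)\,\rho\,(k\rho^d)^{d+2}.$$

At small noise, the inverse flow climbs a smoothed distance to the training set. It can gain only a little height. It can move slowly only near the center of the smallest ball enclosing some nearby training points, and there are few such centers. The role of these centers is classical for the unsmoothed distance function [18, 19]. The lemma turns it into a bound that is uniform in the smoothing.

### 4.2 Asymptotic Coverage

**Assumption 4.2** (Stable averages). We have $\sup_i\mathbb E|\epsilon_i|^2<\infty$. For each $h\in\mathcal H$ there are $\kappa_h>0$ and a density $f^h$ such that

$$\Big\|\frac1T\sum_{i\le T}\mathbf 1\{h_i=h\}f_i-\kappa_hf^h\Big\|_{L^1}\to0\quad\text{in probability.}$$

**Theorem 4.3** (Glivenko–Cantelli theorem for the memorizing flow). *Fix $d$ and $h$, and let Assumption 4.2 hold. The limit $R^h(y)=\lim_{s\downarrow0}R^{f^h}_s(y)$ exists for $f^h$-almost every $y$, and $R^h$ pushes $f^h$ to $\gamma$. For every sequence $s_T\downarrow0$,*

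$$\int\Big(1\wedge\sup_{0<s\le s_T}|\widehat R_s(y)-R^h(y)|\Big)f^h(y)\,dy\to0\quad\text{in probability.}$$

*Consequently, the set $C^h=\{|R^h|\le r_\alpha\}$ has $f^h$-mass $1-\alpha$, and*

$$f^h\Big(\bigcup_{0<s\le s_T}\big(\widehat C_s(h)\,\triangle\,C^h\big)\Big)\to0\quad\text{in probability.}$$

The density may be unbounded or discontinuous, and its support is arbitrary. The conclusion also covers the inner and outer limits of $\widehat C_s(h)$ as $s\downarrow0$, which describe the flow run all the way to $t=1$.

**Corollary 4.4** (Coverage for stationary ergodic series). *Let $(x_i,y_i)_{i\in\mathbb Z}$ be stationary and ergodic, with $\mathcal F_{i-1}$ generated by $x_i$ and the infinite past. Let $\hat y_i$ and $h_i$ be time-invariant functions of this information. Suppose that $\epsilon_0$ has a conditional density and a finite second moment. Use any $s=s_T\downarrow0$ in (2). Then, for every $h$ of positive probability,*

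$$\mathbb P(y_{T+1}\in\widehat C_{T+1}\mid h_{T+1}=h)\to1-\alpha .$$

*Moreover,*

$$\limsup_{T\to\infty}\ \mathbb E\big|\mathbb P(y_{T+1}\in\widehat C_{T+1}\mid\mathcal F_T)-(1-\alpha)\big|\le\tfrac12\,\mathbb E\|f_0-f^{h_0}\|_{L^1},$$

*where $f^h$ is the density of $\epsilon_0$ given $h_0=h$. The right-hand side tends to zero along any sequence of encoders whose $\sigma$-fields increase to $\mathcal F_{-1}$.*

**Remark 4.5.** The density assumption cannot be dropped. Along (1), the distance to the convex hull of the data, divided by $\sigma$, is nondecreasing in $\sigma$ [9]. Hence $\widehat C_s(h)$ lies within $sr_\alpha$ of that hull. For independent uniform residuals on a sphere with $d\ge2$, the coverage therefore tends to zero as $s\downarrow0$, for every $k$. Thin spherical shells show that no convergence rate holds for all densities.

### 4.3 Finite-sample Conditional Coverage

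We now impose the Lipschitz condition of [1] on the population field only. The trained field does not satisfy it.

**Assumption 4.6** (Lipschitz population field and quality of guidance). For each $h\in\mathcal H$ there is a density $f^h$ with finite second moment such that $u^{f^h}_t$ is $L$-Lipschitz and $|u^{f^h}_t(0)|\le L$ for all $t<1$. For some $b\in[0,1]$, almost surely,

$$|f_i(y)-f^{h_i}(y)|\le b\,e^{-|y|}\qquad\text{for all }i\text{ and }y.$$

Under this assumption, the population flow extends to a bi-Lipschitz map $\psi^h$ at $t=1$. Neither stationarity nor mixing is required.

**Theorem 4.7** (Conditional coverage bound). *Let $d\ge2$ and $T\ge\max(3,|\mathcal H|)$, and let Assumption 4.6 hold. Let $k$ be the number of training residuals with guidance $h=h_{T+1}$, and put*

$$\Delta=b+s+(\log T)^{d+3}k^{-1/d}.$$

*There is $C=C(d,L,\alpha)$ such that, with probability at least $1-1/T$, simultaneously for all $s\in(0,1]$,*

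$$\big|\mathbb P(y_{T+1}\in\widehat C_{T+1}\mid\mathcal F_T)-(1-\alpha)\big|\le C\Delta .$$

*On the same event, whenever $C\Delta\le\min(1,r_\alpha)$,*

$$\sup_{|z|\le r_\alpha}|\widehat\Psi_s(z)-\psi^h(z)|\le C\Delta,\qquad \psi^h(B_{r_\alpha-C\Delta})\subset\widehat C_s(h)\subset\psi^h(B_{r_\alpha+C\Delta}).$$

The inclusions show that validity does not come from inflating the set. Its volume is within $O(\Delta)$ of the volume of the population set.

**Remark 4.8.** Memorization does break the estimate of set size by averaged Jacobian determinants [1]. Fix the data, and let $\varphi$ be the density of $\gamma$. Then $\det\nabla\widehat\Psi_s(z)=\varphi(z)/\hat p_s(\widehat\Psi_s(z))$ and $\hat p_s(Y_j+s\xi)\ge k^{-1}s^{-d}\varphi(\xi)$. So the determinant tends to zero in $\gamma$-probability as $s\downarrow0$. With a fixed number of uniform Monte Carlo points, the estimated size tends to zero while the true size does not.

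### 4.4 High-dimensional Outcomes

The constant in Lemma 4.1 grows with $d$, and some such dependence is unavoidable. For Gaussian data, collapse begins near the noise level $\sigma_*=k^{-1/d}$ when this is small [11]. Let $\Phi$ denote the standard normal distribution function.

**Theorem 4.9** (Exact limiting coverage). *Let the guidance be constant, and let the $k$ training residuals and the test residual be i.i.d. $\mathcal N(0,I_d)$. Let $d\to\infty$ with $\log k/(d\log d)\to a\in(1/4,\infty)$. Suppose that $s\le\sigma_*/4$ and*

$$\sqrt d\,\sigma_*^2\log(\sigma_*/s)\to\lambda\in[0,\infty].$$

*If $\lambda>0$, suppose also that $a<1/2$. Then*

$$\mathbb P(y_{T+1}\in\widehat C_{T+1})\to\Phi\big(\Phi^{-1}(1-\alpha)-\sqrt2\,\lambda\big).$$

For every $a>1/4$, coverage thus survives when $s$ is below the collapse level by any polynomial factor in $d$. For $1/4<a<1/2$, it is lost only at the much smaller scale $s=\exp(-d^{\,2a-1/2+o(1)})$, and it vanishes if the flow is run further.

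## 5 Conclusion

We showed that flow-based prediction sets need neither a calibration set nor an accurate generated density to be asymptotically valid. In fixed dimension, with conditional densities and stable averages, the global minimizer of the training loss recovers the population prediction set. In high dimension, a slow outward drift of the inverse flow can destroy coverage, and we computed its effect for Gaussian residuals.

Our results concern the exact minimizer with finite-valued guidance and guidance scale one. They do not analyze the training of a particular network. We leave open whether the coverage rate in Theorem 4.7 is optimal, and what happens in Theorem 4.9 when $a\ge1/2$ and $\lambda>0$.

## A Proofs

Constants $c,C>0$ may change from line to line.

**Proof of Lemma 3.1.** For a finite second moment, [9] shows that the flow exists uniquely on $[0,1)$, is continuous, and pushes $\gamma$ to the law of $tY+(1-t)\xi$.

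Differentiation gives $\nabla^2U_\sigma=I-\sigma^{-2}\operatorname{Cov}(Y\mid Y+\sigma\xi=x)\preceq I$. With $q=1/\sigma$, the curve $z_q=x_\sigma/\sigma$ solves $dz_q/dq=D^\nu_q(z_q)$, where

$$D^\nu_q(z)=\frac{\int y\,e^{-|z-qy|^2/2}\,\nu(dy)}{\int e^{-|z-qy|^2/2}\,\nu(dy)}.$$

This field is continuous on $[0,\infty)\times\mathbb R^d$ and monotone in $z$. Monotonicity gives the comparison in part 2. Comparing with one fixed trajectory shows that every solution started at $q=1/s$ extends to $q=0$. Thus $\Psi_s^\nu$ is onto, and parts 1 and 2 follow.

The same comparison gives $|R_s^{\nu_n}(y)-R^\nu_s(y)|\le\int_0^{1/s}|D_q^{\nu_n}-D_q^\nu|(z_q)\,dq$ along the $\nu$-trajectory. Convergence in $W_1$ makes $D^{\nu_n}\to D^\nu$ locally uniformly, which proves part 3. ∎

**Lemma A.1** (Three standard tools).

1. *Let $g_i\in[0,1]$ be adapted, $S_n=\sum_{i\le n}g_i$, and $A_n=\sum_{i\le n}\mathbb E[g_i\mid\mathcal F_{i-1}]$. For $\beta\in(0,1]$ and $u>0$, with probability at least $1-2e^{-u}$, we have $|S_n-A_n|\le\beta A_n+u/\beta$ for all $n$.*
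2. *If $\nabla^2V\preceq I$ and $V$ oscillates by at most $\omega$ on $x+B_{\sqrt{2\omega}}$, then $|\nabla V(x)|\le\sqrt{2\omega}$.*
3. *If $g$ is continuous and $|g(z)-z|\le\delta\le r$ on $B_r$, then $B_{r-\delta}\subset g(B_r)\subset B_{r+\delta}$.*

*Proof.* For part 1, apply Ville's inequality to the supermartingales $\exp(\pm\beta(S_n-A_n)-\beta^2A_n)$. For part 2, take a step of length $\sqrt{2\omega}$ from $x$ against the gradient. For part 3, apply Brouwer's theorem to $z\mapsto w+z-g(z)$, where $w\in B_{r-\delta}$. ∎

For points $Y_1,\dots,Y_k$, define

$$E_j(x)=\tfrac12|x-Y_j|^2,\qquad a_j=E_j-\min_lE_l,\qquad G_\sigma(x)=-\sigma^2\log\sum_je^{-E_j(x)/\sigma^2}.$$

Let $\pi_j\propto e^{-E_j/\sigma^2}$ be the posterior weights, and let $H=-\sum_j\pi_j\log\pi_j$. The right-hand side of (1) is $\nabla G_\sigma=\sum_j\pi_j(x-Y_j)$, and $\partial G_\sigma/\partial(\sigma^2)=-H$. In logarithmic time, $d\tau=d\sigma/\sigma$, every trajectory therefore satisfies

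$$\frac{dx}{d\tau}=\nabla G,\qquad\frac{dG}{d\tau}=|\nabla G|^2-2\sigma^2H. \tag{3}$$

**Lemma A.2** (Entropy bound). *If $\sum_je^{-a_j/(2\sigma^2)}\le Q$, then*

$$\sum_j\pi_ja_j\le2\sigma^2\log Q,\qquad H\le3\log Q,\qquad 0\le\min_jE_j-G_\sigma\le\sigma^2\log Q.$$

*Proof.* The sum $Z=\sum_je^{-a_j/\sigma^2}$ lies in $[1,Q]$, which gives the last claim. Jensen's inequality gives $\sum_j\pi_ja_j/(2\sigma^2)\le\log(Q/Z)$. Finally, $H=\log Z+\sum_j\pi_ja_j/\sigma^2$. ∎

**Proof of Lemma 4.1.** Put $N=k\rho^d$, and rescale space and noise so that $\rho=1$. Constants depend on $d$ and $A$. Along the trajectory,

$$\sum_je^{-E_j}\ge cN,\qquad\sum_je^{-E_j/4}\le CN. \tag{4}$$

Comparing the two sums gives $\min_jE_j\le C$. Hence Lemma A.2 applies with $Q=CN$ for all $\sigma\le1$. Integrating (3) gives

$$\int|\nabla G|^2\,d\tau\le C\log N. \tag{5}$$

*Slow points are close to centers.* At a point $x=x_\sigma$, let $S=\{j:a_j\le\sigma\}$. Let $\bar y$ and $r$ be the center and radius of the smallest ball containing $\{Y_j:j\in S\}$. The center is a convex combination of those points that lie on the boundary of this ball. So $|x-\bar y|\le C$, and some $l\in S$ satisfies $|x-Y_l|^2\ge r^2+|x-\bar y|^2$.

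For every $j\in S$ we have $|x-Y_j|^2\ge|x-Y_l|^2-2\sigma$, and therefore

$$(x-\bar y)\cdot(x-Y_j)=\tfrac12\big(|x-\bar y|^2+|x-Y_j|^2-|Y_j-\bar y|^2\big)\ge|x-\bar y|^2-\sigma .$$

For $j\notin S$, the left-hand side is at least $-C(1+a_j)\ge|x-\bar y|^2-Ca_j/\sigma$. Averaging over $\pi$ and using Lemma A.2 gives $(x-\bar y)\cdot\nabla G\ge|x-\bar y|^2-C\sigma\log N$. Hence

$$|x-\bar y|^2\le|\nabla G|^2+C\sigma\log N.$$

Since $\int\sigma\,d\tau\le1$, (5) and the Cauchy–Schwarz inequality give

$$\int|x-\bar y|\,|dx|\le C\log N. \tag{6}$$

*There are few centers.* Consider an arc from a point $x^\circ$ of the trajectory to its first exit from $x^\circ+B_1$. Every set $S$ along this arc consists of points within distance $C$ of $x^\circ$. By (4), there are at most $CN$ such points. A smallest enclosing ball is determined by at most $d+1$ points, so $\bar y$ takes at most $J=(CN)^{d+1}$ values on the arc.

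The quantity $u=|x-x^\circ|$ sweeps out $[0,1]$, and $|x-\bar y|\ge\big|u-|\bar y-x^\circ|\big|$. At least half of $[0,1]$ is at distance at least $1/(4J)$ from any $J$ given numbers. The arc therefore contributes at least $1/(8J)$ to (6). There can be at most $CJ\log N\le CN^{d+2}$ consecutive arcs of this kind, which bounds the diameter. ∎

**Proof of Theorem 4.3.** Write $f=f^h$ and $\bar f=k^{-1}\sum_{i\le T}\mathbf 1\{h_i=h\}f_i$. Assumption 4.2 gives $k/T\to\kappa_h$ and $\|\bar f-f\|_{L^1}\to0$ in probability. By Fatou's lemma, $f$ has a finite second moment. Lemma A.1(1), applied to bounded test functions, and the moment bound give $W_1(\hat\nu_h,f)\to0$ in probability.

It suffices to prove the claim along a further subsequence of any subsequence. We may therefore assume that these limits hold almost surely and that $\|\bar f-f\|_{L^1}$ is summable.

Let $g^*$ denote the Hardy–Littlewood maximal function of $g\in L^1$. We use three classical facts [20]:

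- The set $\{g^*>\eta\}$ has Lebesgue measure at most $C\|g\|_{L^1}/\eta$.
- On the cone $|x-y|\le K\sigma$, the Gaussian convolution satisfies $|p^g_\sigma(x)|\le C_Kg^*(y)$.
- At a Lebesgue point $y$, we have $p^g_\sigma(x)\to g(y)$ uniformly on this cone as $\sigma\downarrow0$.

By the first fact, Borel–Cantelli and Fubini, almost every $y$ satisfies $(\bar f-f)^*(y)\to0$ almost surely. Fix such a $y$ that is also a Lebesgue point of $f$ with $f(y)>0$.

*Step 1: the smoothed empirical density on a cone.* Fix $\eta\in(0,1/3)$, then a large $K$, then a small $\sigma_1$. Put $\rho=(\log^2K/T)^{1/d}$. We claim that

$$|\hat p_\sigma(x)/f(y)-1|\le\eta^2\qquad\text{for all }\sigma\in[\rho,\sigma_1],\ |x-y|\le K\sigma, \tag{7}$$

with probability at least $1-\delta_K-o(1)$, where $\delta_K\to0$ as $K\to\infty$.

Take $\beta>0$ small in terms of $\eta$ and $d$. For each $l\ge-2$, let $\rho_l=\rho(1+\beta)^l$, and take a $\beta^2\rho_l$-net of $y+B_{2K\rho_l}$ with at most $(CK/\beta^2)^d$ points. At each net point $x$, apply Lemma A.1(1) with

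$$g_i=\mathbf 1\{h_i=h\}\,e^{-|x-\epsilon_i|^2/(2\rho_l^2)},\qquad u=\frac{T\rho_l^d}{\sqrt{\log K}}=(1+\beta)^{ld}\log^{3/2}K .$$

The failure probabilities sum to some $\delta_K\to0$. Otherwise, at all net points,

$$|\hat p_{\rho_l}-p^{\bar f}_{\rho_l}|\le\beta\,p^{\bar f}_{\rho_l}+\frac{T}{k\beta\sqrt{\log K}} .$$

By the second and third facts, $p^{\bar f}_{\rho_l}$ is within $\beta f(y)$ of $f(y)$ at these points when $\rho_l\le2\sigma_1$ and $T$ is large.

If $|x-x'|\le2\beta^2\sigma$, then $|x-Y|^2\le(1+\beta)|x'-Y|^2+8\beta^3\sigma^2$ for all $Y$, and the same holds with $x$ and $x'$ exchanged. So each Gaussian kernel in (7) is bounded below by $1-C\beta$ times one net kernel and above by $1+C\beta$ times another. This proves (7).

*Step 2: the trajectory stays in the cone.* Assume (7), and start a trajectory at $x_s=y$ with $s\le s_T$. Put $s'=\max(s,\rho)$.

Suppose $s<\rho$. For large $T$ we have $2\le k\rho^d\le\log^2K$. While the trajectory stays in $y+B_{K\rho}$, Lemma 4.1 applies with $A=2\max(f(y),1/f(y))$. It bounds the displacement up to level $\rho$ by $C\rho(\log K)^{2d+4}$, which is below $K\rho/2$ for large $K$. Thus $|x_{s'}-y|\le Ks'/2$ in all cases.

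For $\sigma\in[s',\sigma_1]$, the potential $U_\sigma$ oscillates by at most $3\eta^2\sigma^2$ on $y+B_{K\sigma}$. Lemma A.1(2) gives $|dx_\sigma/d\sigma|\le3\eta$ as long as $|x_\sigma-y|\le(K-1)\sigma$. The trajectory therefore never leaves this smaller cone, and

$$|x_{\sigma_1}-y|\le Ks'/2+3\eta\sigma_1\le4\eta\sigma_1$$

for large $T$. Since $\widehat R_s(y)=\widehat R_{\sigma_1}(x_{\sigma_1})$, Lemma 3.1(2) yields

$$\sup_{s\le s_T}|\widehat R_s(y)-\widehat R_{\sigma_1}(y)|\le4\eta . \tag{8}$$

*Step 3: the population flow.* The density $p^f_\sigma$ satisfies (7) for all $\sigma\in(0,\sigma_1]$. The cone argument thus gives

$$\limsup_{s\downarrow0}|R^f_s(y+s\xi)-R^f_{\sigma_1}(y)|\le4\eta\qquad\text{whenever }|\xi|\le K/2 .$$

As $\eta$ and $K$ are arbitrary, $R^h(y)$ exists and $R^f_s(y+s\xi)\to R^h(y)$ for every $\xi$. For independent $Y\sim f$ and $\xi\sim\gamma$, the vector $R^f_s(Y+s\xi)$ has law $\gamma$. Hence so does $R^h(Y)$.

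Lemma 3.1(3) gives $\widehat R_{\sigma_1}(y)\to R^f_{\sigma_1}(y)$. With (8), this shows $\sup_{s\le s_T}|\widehat R_s(y)-R^h(y)|\le8\eta+o(1)$ with probability at least $1-\delta_K-o(1)$. So the supremum tends to zero in probability for $f$-almost every $y$. Dominated convergence gives the integral claim. The claim about sets follows because $|R^h(Y)|$ has no atom at $r_\alpha$. ∎

**Proof of Corollary 4.4.** Discard guidance values of probability zero. The mean ergodic theorem, applied to the $L^1(\mathbb R^d)$-valued sequence $\mathbf 1\{h_i=h\}f_i$, gives Assumption 4.2.

Let $D_T=\widehat C_{s_T}(h)\triangle C^h$, which is determined by $\mathcal F_T$. By stationarity, for every $Q>0$,

$$\mathbb P(\epsilon_{T+1}\in D_T,\ h_{T+1}=h)\le Q\,\mathbb Ef^h(D_T)+\mathbb E\Big[\mathbf 1\{h_0=h\}\int(f_0-Qf^h)_+\Big].$$

The first term tends to zero by Theorem 4.3. The second tends to zero as $Q\to\infty$, because $f_0\ll f^h$ almost surely on $\{h_0=h\}$. Since $C^h$ is deterministic and has $f^h$-mass $1-\alpha$, the first claim follows.

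The second claim follows from Theorem 4.3 and $|f_{T+1}(D)-f^h(D)|\le\frac12\|f_{T+1}-f^h\|_{L^1}$ for every set $D$. The last is martingale convergence for $f^{h_0}=\mathbb E[f_0\mid h_0]$. ∎

**Proof of Theorem 4.7.** We treat all pairs $(h,k)$ simultaneously. We may assume that $\Delta$ is below a small constant, since otherwise the claims are trivial for large $C$. Put $\rho=(C_1\log T/k)^{1/d}$ with $C_1$ large, and write $f,u_t,\psi_t$ for the population objects.

*Step 1: population bounds.* By Grönwall's inequality, $\psi_t$ is $e^L$-bi-Lipschitz and $|\psi_t(0)|\le C$. Fix a centered ball $\Omega$ containing the $2$-neighborhood of every $\psi_t(B_{r_\alpha})$. By change of variables, the density $q_t$ of $\psi_t(\xi)$ lies in $[c,C]$ on $\Omega$, and $f(y)\le Ce^{-c|y|^2}$.

Thus $f_i(y)\le Ce^{-|y|}$. With probability at least $1-1/(2T)$, all training residuals lie in $B_\ell$, where $\ell=C\log T$. The truncated densities satisfy

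$$|f_i\mathbf 1_{B_\ell}-f^{h_i}|(y)\le(b+1/T)\,e^{-|y|/2}.$$

*Step 2: noise levels above $\rho$.* For $x\in\Omega$ and $w=1-t\ge\rho/2$, define

$$g_0(y)=e^{-|x-ty|^2/(2w^2)},\qquad g_1(y)=\Big(y-\frac{x-ty}{w}\Big)g_0(y).$$

Then $u_t(x)=\int g_1f\big/\int g_0f$ and $\int g_0f=(2\pi)^{d/2}w^dq_t(x)$. The same formulas with $\hat\nu_h$ give $\hat u_t$ and the corresponding density $\hat q_t$. We have $|g_1|\le C\ell$ on $B_\ell$, and

$$\int(g_0+|g_1|)\,e^{-|y|/2}\,dy\le Cw^d .$$

This is immediate for $t\le1/2$. For $t\ge1/2$ it follows by substituting $\xi=(x-ty)/w$.

Apply Lemma A.1(1) to $g_0$ and to the positive and negative parts of the coordinates of $g_1/(C\ell)$, each multiplied by $\mathbf 1\{h_i=h,|\epsilon_i|\le\ell\}$. Take $u=C\log T$ and $\beta=(\log T/(kw^d))^{1/2}$. The lemma is uniform in time, so it applies when the count of $h$ equals $k$.

On $B_\ell$, the kernels are $T^C$-Lipschitz in $(t,x)$. A union bound over $h$, $k$ and a net of polynomial size shows that, outside a further event of probability $1/(2T)$,

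$$|\hat q_t-q_t|\le C\Big(b+\sqrt{\frac{\log T}{kw^d}}\Big),\qquad|\hat u_t-u_t|\le C\Big(b+\frac{(\log T)^{3/2}}{\sqrt{kw^d}}\Big)\qquad\text{on }\Omega .$$

Here the first bound gives $q_t/2\le\hat q_t\le2q_t$ for large $C_1$ and small $b$, which controls the denominator in the second.

For $d\ge2$ we have $k^{-1/2}\int_{\rho/2}^1w^{-d/2}dw\le Ck^{-1/d}\log T$. Apply Grönwall's inequality with the Lipschitz constant of the population field. For $|z|\le r_\alpha$ and $t\le1/(1+\rho)$, the trained trajectory stays in $\Omega$, and

$$|\hat\psi_t(z)-\psi_t(z)|\le C\big(b+(\log T)^3k^{-1/d}\big).$$

Also $|\psi_t(z)/t-\psi^h(z)|\le C(1-t)$ for $t\ge1/2$. This proves the uniform bound for $s\in[\rho,1]$.

*Step 3: noise levels below $\rho$.* Since $\hat p_\sigma(x)=t^d\hat q_t(tx)$, both $\hat p_\rho$ and $\hat p_{2\rho}$ lie in $[c,C]$ on $\Omega$. Follow the trajectory from $\widehat\Psi_\rho(z)$ toward smaller noise. As long as it stays in $\Omega$, Lemma 4.1 bounds its displacement by $C\rho(\log T)^{d+2}\le C\Delta$. It therefore never leaves $\Omega$, and the uniform bound holds for all $s\in(0,1]$.

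*Step 4: coverage.* Lemma A.1(3), applied to $(\psi^h)^{-1}\circ\widehat\Psi_s$, gives the inclusions. Since $\psi^h$ pushes $\gamma$ to $f^h$, they imply $|f^h(\widehat C_s(h))-(1-\alpha)|\le C\Delta$. Finally, $\|f_{T+1}-f^h\|_{L^1}\le Cb$. ∎

**Proof of Theorem 4.9.** Let $y$ be the test residual. We show that

$$|\widehat R_s(y)|-|y|\to\lambda\quad\text{in probability.} \tag{9}$$

This suffices, since $|y|-\sqrt d$ converges in law to $\mathcal N(0,1/2)$ and $r_\alpha-\sqrt d\to\Phi^{-1}(1-\alpha)/\sqrt2$. Write

$$\theta=\sigma^2,\qquad\theta_*=\sigma_*^2,\qquad E_*=d\theta_*/2,\qquad v=\sqrt d\,\theta_*,\qquad\omega=v^2+\theta_*\log d .$$

Because $a>1/4$, we have $v\to0$, $\omega=o(v)$ and $E_*=o(\sqrt d)$.

Condition on $y$, and assume $\big||y|-\sqrt d\big|\le K_0$. Fix $\Lambda>0$, with $\Lambda>\lambda$ if $\lambda$ is finite, and put $K=K_0+\Lambda+3$. Constants may depend on $K$ and $a$. We write w.h.p. for "with probability tending to one". W.h.p., $\max_j|Y_j|\le d/2$.

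*Step 1: counting training points.* Let $N_x(E)=\#\{j:E_j(x)\le E\}$ and $M_x(E)=\mathbb EN_x(E)$. Balls have VC dimension $d+1$. The relative deviation inequalities of Vapnik and Chervonenkis [21] state that, w.h.p., $|N-M|\le C\sqrt{\max(N,M)\,d\log k}$ for all balls simultaneously. Hence

$$M_x(E)/2-d^3\le N_x(E)\le2M_x(E)+d^3\qquad\text{for all }x,E. \tag{10}$$

We have

$$M_x(E)=k(2\pi)^{-d/2}e^{-|x|^2/2}\int_{|w|^2\le2E}e^{x\cdot w-|w|^2/2}\,dw .$$

The spherical average of $e^{x\cdot w}$ lies in $[1,e^{|x|^2|w|^2/(2d)}]$. For $|x|^2\le2d$, Stirling's formula therefore gives

$$\log M_x(E)=\frac d2\log\frac E{E_*}+\frac{d-|x|^2}2+O(E+\log d), \tag{11}$$

and the error term is nonpositive when $|x|^2\le d$. Also, $M_x(E)$ decreases with $|x|$, by Anderson's inequality.

Define $\bar E(x)$ by $M_x(\bar E(x))=d^4$. This function increases with $|x|$, and $\sqrt{2\bar E}$ is $1$-Lipschitz. By (10), $\min_jE_j(x)\le\bar E(x)$ everywhere. By (11), $\bar E(0)\sim E_*/e$ and

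$$\bar E(x)=E_*+v(|x|-\sqrt d)+O(\omega)\qquad\text{for }\big||x|-\sqrt d\big|\le K. \tag{12}$$

For any $x$, let $r=\sqrt{2\bar E(x)}$. The ball $x+B_r$ has Gaussian mass at least $1/k$, so $|x|\le r+\sqrt{2\log k}$. Dilating it about $x$ by a factor $1+\delta$ multiplies its mass by at most $e^{\delta(d+|x|r)}$ and raises $r^2/2$ by at least $\delta r^2$. Since $r^2\ge(1-o(1))d\theta_*/e$, we obtain

$$M_x(\bar E(x)+u)\le d^4e^{3u/\theta_*}\qquad\text{for all }x\text{ and }u\ge0. \tag{13}$$

For $\sigma\le\sigma_*/4$, integration by parts with (10) then gives

$$\sum_{j:\,E_j\ge\bar E+u}e^{-(E_j-\bar E)/(2\theta)}\le5d^4e^{-u/(4\theta)}. \tag{14}$$

In particular, Lemma A.2 applies with $Q=8d^4$ at every $x$ and every such $\sigma$.

*Step 2: an upper bound on the drift.* Follow the trajectory from $x_s=y$, with $\tau=\log(\sigma/s)$ and $\sigma\le\sigma_*/4$. By (11), $M_y(\bar E(y)-C\omega)\le1/d$. Markov's inequality and Lemma A.2 give $G_s(y)\ge\bar E(y)-C\omega$ w.h.p. Then (3) yields

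$$\bar E(x_\sigma)\ge G_\sigma(x_\sigma)\ge\bar E(y)+\int_0^\tau|\nabla G|^2\,d\tau'-C\omega . \tag{15}$$

While $|x_\sigma-y|\le\Lambda+1$, (12), (15) and the Cauchy–Schwarz inequality give $|x_\sigma-y|^2\le\tau(v|x_\sigma-y|+C\omega)$. Put $\tau_1=\min\{\Lambda/v,\log(\sigma_*/(4s))\}$. By continuity,

$$|x_\sigma-y|\le v\tau+C\omega/v=v\tau+o(1)\qquad\text{for }\tau\le\tau_1. \tag{16}$$

*Step 3: a matching lower bound when $a<1/2$.* Let $n=y/|y|$, and fix a small $\beta>0$. We claim that, w.h.p.,

$$n\cdot\nabla G_\sigma(x_\sigma)\ge(1-4\beta)v\qquad\text{for all }\tau\le\tau_1. \tag{17}$$

Put $\zeta=\theta_*\log^2d$. First fix $x$ with $|x-y|\le\Lambda+2$, and condition $Y\sim\gamma$ on $|x-Y|\le r$, where $r^2=2(\bar E(x)+2\zeta)\sim d\theta_*$. The coordinate $w=(x-Y)\cdot x/|x|$ has density proportional to

$$e^{|x|w-w^2/2}F(r^2-w^2),$$

where $F$ is the $\chi^2_{d-1}$ distribution function. Since $0\le(\log F)'(z)\le(d-1)/(2z)$, the logarithmic derivative of this density is at least $\beta\sqrt d/2$ for $w\le(1-\beta)v$. Shifting by $\beta v$ gives

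$$\mathbb P\big(w\le(1-2\beta)v\big)\le e^{-\beta^2d\theta_*/2}.$$

Replacing $x/|x|$ by $n$ changes $w$ by $O(\sigma_*)=o(v)$. Together with (13), this gives

$$k\,\mathbb P\Big(E_j(x)\le\bar E(x)+2\zeta,\ \ n\cdot(x-Y_j)\le(1-\tfrac52\beta)v\Big)\le d^4e^{6\log^2d-\beta^2d\theta_*/2}. \tag{18}$$

The right-hand side decays faster than any power of $d$, because $d\theta_*=d^{1-2a+o(1)}$.

Let $x^{(j)}$ be the trajectory from $y$ computed without $Y_j$. It is independent of $Y_j$. Consider the grid of times $\tau\le\tau_1$ that are multiples of $d^{-10}$. By (18) and a union bound, w.h.p. the event in (18) does not occur at $x=x^{(j)}$ for any $j$ and any grid time at which $|x^{(j)}-y|\le\Lambda+2$.

Let $t_j$ be the first value of $\tau$ at which $E_j(x_\sigma)\le\bar E(x_\sigma)+\zeta$, and suppose $t_j\le\tau_1$. Before $t_j$ we have $\pi_j\le e^{-\zeta/\theta}$, so removing $Y_j$ changes the field at $x_\sigma$ by at most $d\,e^{-\zeta/\theta}$. Up to time $t_j$, Lemma 3.1(2) gives

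$$|x_\sigma-x^{(j)}_\sigma|\le d\,\sigma_*\int_0^{\sigma_*/4}e^{-\zeta/u^2}u^{-2}\,du\le d^{-10}.$$

The speed of $x$ is at most $d$. So its position at $t_j$ is within $2d^{-9}$ of the position of $x^{(j)}$ at the last grid time not exceeding $t_j$. The latter point therefore satisfies $E_j\le\bar E+2\zeta$. It follows that $n\cdot(x_\sigma-Y_j)\ge(1-3\beta)v$ at time $t_j$.

This inequality persists after $t_j$ as long as $n\cdot x_\sigma$ is nondecreasing. By (14), the indices with $t_j>\tau$ have total weight at most $d^{-10}$ at time $\tau$. Hence (17) holds at $\tau$ whenever $n\cdot x_\sigma$ is nondecreasing on $[0,\tau]$. Since (17) makes its derivative strictly positive, continuity proves the claim.

Now let $x'$ be the position at level $\sigma_*/4$. By (15), (17), (12) and monotonicity of $\bar E$,

$$|x'|\ge|y|+(1-4\beta)^2v\tau_1-o(1).$$

Combine this with (16) and let $\beta\downarrow0$. We obtain $|x'|=|y|+\lambda+o_{\mathbb P}(1)$ if $\lambda<\infty$, and $|x'|\ge|y|+\Lambda-o_{\mathbb P}(1)$ if $\lambda=\infty$. For $\lambda=0$, (16) alone gives this conclusion for every $a>1/4$.

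*Step 4: the window $\sigma_*/4\le\sigma\le4\sigma_*$.* Define

$$g(\theta)=\min_{E\ge E_*}\Big\{E-\frac{\theta d}2\log\frac E{E_*}\Big\}.$$

This function is nonincreasing and equals $E_*$ for $\theta\le\theta_*$. Use $G_\sigma(x)\le E-\theta\log N_x(E)$ at $E=\max(E_*,\theta d/2)+Cv$. By (10)–(12),

$$G_\sigma(x)\le g(\theta)+Cv\qquad\text{for }|x|\le\sqrt d+K. \tag{19}$$

For $|x|\ge\sqrt d-K$, monotonicity in $|x|$ and (11) at radius $\sqrt d-K$ give $N_x(E)\le e^{C\sqrt d}(E/E_*)^{d/2}$ for all $E\ge E_*$. Integration by parts yields

$$N_x(E_*)\le e^{C\sqrt d},\qquad\sum_{j:\,E_j>E_*}e^{-E_j/\theta}\le e^{-(g(\theta)-C_2v)/\theta}. \tag{20}$$

Suppose $G_\sigma(x)\le g(\theta)-(C_2+16)v$ at such a point. Then the indices with $E_j>E_*$ have total weight at most $e^{-\sqrt d}$. Hence $H\le\log2+C\sqrt d+e^{-\sqrt d}\log k$, and (3) gives $dG/d\tau\ge-Cv$.

At the start of the window, (15) gives $G\ge g-Cv$. The window has bounded logarithmic length, and $g$ is nonincreasing. So $G\ge g-Cv$ persists along the trajectory as long as $|x_\sigma|\ge\sqrt d-K$.

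Let $x^\circ$ be the first position in the window with $|x^\circ|\le\sqrt d+K-1$, if there is one, and let $\sigma^\circ$ be its level. Up to that level the radius is at least $\sqrt d-K$. For $\sigma\ge\sigma^\circ$, every $j$ therefore satisfies $E_j(x^\circ)\ge G_{\sigma^\circ}(x^\circ)\ge g(\theta)-Cv$. With (20), this gives $G_\sigma(x^\circ)\ge g(\theta)-Cv$.

By $\nabla^2G\preceq I$ and (19), while $|x_\sigma-x^\circ|\le1$,

$$\frac12\frac d{d\tau}|x_\sigma-x^\circ|^2\le G_\sigma(x_\sigma)-G_\sigma(x^\circ)+\frac12|x_\sigma-x^\circ|^2\le Cv+\frac12|x_\sigma-x^\circ|^2 .$$

Thus $|x_\sigma-x^\circ|^2\le Cv$ for the rest of the window. In all cases, $\min(|x_\sigma|,\sqrt d+K-1)$ changes by $o(1)$ across the window.

*Step 5: noise levels above $4\sigma_*$.* For $4\sigma_*\le\sigma\le d^2$ and $|x|^2\le2d(1+\theta)$,

$$\mathbb E\sum_je^{-E_j(x)/\theta}=k\Big(\frac\theta{1+\theta}\Big)^{d/2}e^{-|x|^2/(2(1+\theta))}\ge e^{d/3}.$$

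Apply Lemma A.1(1) with $\beta=e^{-d/10}$ and $u=e^{d/10}$ on an $e^{-d}$-net of this region, which has $e^{O(d^2)}$ points. The functions $\log\hat p_\sigma(x)$ and $\log p^\gamma_\sigma(x)$ have derivatives bounded by $d^C$ there. So w.h.p. they differ by at most $e^{-cd}$ on the whole region.

The population potential $\theta|x|^2/(2(1+\theta))$ is convex, so the empirical potential minus it has Hessian at most $I$. Lemma A.1(2) gives

$$\Big|\nabla G_\sigma(x)-\frac{\theta x}{1+\theta}\Big|\le e^{-cd}\qquad\text{for }|x|^2\le\tfrac32d(1+\theta).$$

Along any trajectory that starts in $B_{\sqrt d+K}$ at level $4\sigma_*$, the vector $x_\sigma/\sqrt{1+\theta}$ therefore changes by $o(1)$ up to level $d^2$. Beyond that level, $x_\sigma/\sigma$ changes by at most $\max_j|Y_j|/d^2$. Since $\sqrt d\,\theta_*\to0$, we obtain

$$\widehat R_{4\sigma_*}(x)=x+o(1)\qquad\text{uniformly on }B_{\sqrt d+K}.$$

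By Lemma A.1(3) and injectivity, $|\widehat R_{4\sigma_*}(x)|\ge\sqrt d+K-1$ outside this ball.

Steps 2–5 give $|\widehat R_s(y)|=|y|+\lambda+o_{\mathbb P}(1)$ when $\lambda<\infty$. When $\lambda=\infty$, they give $|\widehat R_s(y)|\ge|y|+\Lambda-o_{\mathbb P}(1)$ for every $\Lambda$. Letting $K_0\to\infty$ proves (9). ∎
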